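# Minimax Regret of (Locally) Differentially Private Heavy-tailed Bandits, with or without a Known Moment Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $K$-armed stochastic bandits under pure differential privacy when each reward has $(1+v)$-th moment at most $u$, for some $v\in(0,1]$. Existing private algorithms need to know $u$ and $v$, and their worst-case guarantees exceed the lower bounds by powers of $\log T$. We determine the minimax regret, up to factors depending only on $v$, when the scale $u^{1/(1+v)}$ is known to within a factor $M$. In the central model, for every $M\in[1,\infty]$, the regret per unit of scale is of order

$$\min\Big\{T,\ (KM/\epsilon)^{\frac v{1+v}}T^{\frac1{1+v}},\ (K/\epsilon)^{\frac v{1+2v}}T^{\frac{1+v}{1+2v}}\Big\}.$$

The case $M=1$ removes the logarithm from the bound of Tao, Wu, Zhao and Wang. The case $M=\infty$ uses no information about $u$, and we also characterize the attainable rates when $v$ is unknown as well. In the local model we obtain the corresponding tight rate for all $M$ up to a doubly exponential size. Some restriction is necessary there: for $M=\infty$, every locally private algorithm has linear worst-case regret.

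## 1 INTRODUCTION

In a multi-armed bandit (MAB) problem, a learner repeatedly chooses an action and observes only that action's reward. Rewards such as medical costs or financial returns are both sensitive and heavy-tailed. Tao et al. (2022) therefore studied MAB under differential privacy (DP) and local differential privacy (LDP), assuming only $\mathbb E|X|^{1+v}\le u$. For $u=1$, their main upper bound (Theorem 4) gives an $\epsilon$-DP algorithm with regret

$$O\Big(\Big(\frac{K\log T}{\epsilon}\Big)^{\frac v{1+v}}T^{\frac1{1+v}}\Big)\qquad\text{and}\qquad O\Big(\frac{\log T}{\epsilon}\sum_{\Delta_a>0}\Delta_a^{-1/v}\Big),$$

where $\Delta_a$ is the gap of arm $a$.

Two limitations remain in later work. First, the instance-independent upper and lower bounds differ by logarithmic factors in both models. Second, the algorithms clip rewards at a level computed from $u$ and $v$. Tao et al. ask what can be done when these are unknown. Clipping is what bounds the sensitivity, so this question is harder under privacy than without it. Our contributions, summarized in Table 1, are the following.

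- **Central model (Section 4).** We find the minimax regret up to constants for every degree of uncertainty about $u$. For known $u$, one algorithm attains this rate and also keeps the instance-dependent bound above when the optimal arm is unique. For unknown $u$ and $v$, we give a one-parameter family of algorithms such that every private algorithm is matched, up to constants, by one member at all $v$ simultaneously.
- **Local model (Section 5).** We find the minimax regret up to constants when the scale is known to within at most a doubly exponential factor. With no bound on the scale, regret is linear. Thus adaptation to an arbitrary scale is possible under DP and impossible under LDP.
- **Method.** The minimax upper bounds come from a sequence of tournaments, each of which succeeds only with constant probability. A sequential test protects the current best arm, so that failure probabilities multiply across stages. This avoids the union bounds that cause the logarithms.

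**Table 1.** Minimax regret divided by $u^{1/(1+v)}$, for $T\ge K/\epsilon$ (DP) or $T\ge K/\epsilon^2$ (LDP). "Wide range" is specified in Remark 2.

| Model | Knowledge of $u$ | Earlier work | This paper |
|---|---|---|---|
| DP | exact | up to logarithms (Tao et al., 2022; Wu et al., 2023a,b) | $\Theta\big((K/\epsilon)^{\frac v{1+v}}T^{\frac1{1+v}}\big)$ |
| DP | none | open | $\Theta\big((K/\epsilon)^{\frac v{1+2v}}T^{\frac{1+v}{1+2v}}\big)$ |
| LDP | exact | up to logarithms (Zhou and Zhang, 2024) | $\Theta\big((K/\epsilon^2)^{\frac v{2+2v}}T^{\frac{2+v}{2+2v}}\big)$ |
| LDP | wide range | open | $\Theta\big((K/\epsilon^2)^{\frac v{2+3v}}T^{\frac{2+2v}{2+3v}}\big)$ |
| LDP | none | open | $\Theta(T)$ |

The proofs are in the appendix.

## 2 RELATED WORK

Heavy-tailed MAB were studied without privacy by Bubeck et al. (2013). In the private setting, Wu et al. (2023a,b) proved the central minimax lower bound for known $u$, and Wu et al. (2023a) also treated higher moments and contamination. The local upper bound stated by Tao et al. (2022, Theorem 7) is incorrect. Zhou and Zhang (2024) pointed this out and found the correct rate up to logarithms, so we compare with their result. For $M=1$ our lower bounds recover these known ones. Exact asymptotic constants are known for private Bernoulli bandits (Azize et al., 2025).

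Without privacy, the logarithm was removed by Audibert and Bubeck (2009) for bounded rewards and by Wei and Srivastava (2021) for heavy tails. Adaptation to an unknown range or moment bound was studied by Hadiji and Stoltz (2023) and Genalti et al. (2024). The closest work is that of Genalti and Metelli (2026). They obtain the non-private rate $K^{v/(1+2v)}T^{(1+v)/(1+2v)}$ and a trade-off across moment orders, both up to logarithms. Our hard instances hide a rare large reward, as in these papers. The private changes of measure follow Karwa and Vadhan (2018), Azize and Basu (2022), and Duchi et al. (2018).

We use several known tools. Knockout tournaments with growing budgets appear in Feige et al. (1994) and Falahatgar et al. (2017), and escalating challenges in Assadi and Wang (2020). Block voting is a form of sample-and-aggregate (Nissim et al., 2007). Gaboardi et al. (2019) use quantile search to find an unknown scale under LDP. Theorem 6 uses the link between LDP and two-party communication (Joseph et al., 2020), together with the Hilbert-matrix argument for triangular truncation (Kwapień and Pełczyński, 1970).

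## 3 PRELIMINARIES

### 3.1 MAB with Heavy-tailed Rewards

There are $K\ge2$ arms and $T\ge2$ rounds. In round $t$ the learner pulls arm $a_t$, which generates an independent reward $x_t\sim\nu_{a_t}$. Let $\mu_a$ be the mean of $\nu_a$, fix an optimal arm $a^*$, and put $\Delta_a=\mu_{a^*}-\mu_a$. If $N_a$ is the number of pulls of arm $a$, the regret is $\mathcal R_T=\sum_a\Delta_a\mathbb EN_a$. For instances with a suboptimal arm, let $\bar\Delta_a$ be the larger of $\Delta_a$ and the smallest positive gap. If the optimal arm is unique, then $\bar\Delta_a=\Delta_a$ for all $a\ne a^*$.

We write
$$\sigma=u^{1/(1+v)},\qquad \theta=\frac v{1+v}\in(0,\tfrac12].$$
Let $\mathcal E_v(\sigma)$ be the set of instances in which every arm satisfies $\mathbb E|X|^{1+v}\le\sigma^{1+v}$. On this set $|\mu_a|\le\sigma$ and $\Delta_a\le2\sigma$.

Suppose the scale is known to within a factor $M\in[1,\infty]$. After rescaling, $\sigma$ is a finite number in $[1,M]$. We measure an algorithm $\mathcal A$ by
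$$W_{v,M}(\mathcal A)=\sup_{1\le\sigma\le M}\ \sup_{\nu\in\mathcal E_v(\sigma)}\frac{\mathcal R_T(\mathcal A,\nu)}{\sigma}.$$
The setting of Tao et al. is $M=1$. Throughout, $C$ denotes a constant that depends only on $v$ and may change from line to line.

### 3.2 Differential Privacy

We take $\epsilon\in(0,1]$.

**Definition 1 (DP).** Let $\pi(\mathbf a\mid\mathbf x)$ be the probability that an algorithm plays $\mathbf a\in[K]^T$ when fed the reward stream $\mathbf x\in\mathbb R^T$. The algorithm is $\epsilon$-DP if $\pi(\mathbf a\mid\mathbf x)\le e^\epsilon\pi(\mathbf a\mid\mathbf x')$ whenever $\mathbf x$ and $\mathbf x'$ differ in one entry.

**Definition 2 (LDP).** In round $t$, an $\epsilon$-LDP algorithm uses earlier messages and its own randomness to choose $a_t$ and a Markov kernel $Q_t$. The kernel must satisfy $Q_t(\cdot\mid x)\le e^\epsilon Q_t(\cdot\mid x')$ for all $x,x'$. The algorithm observes only a message drawn from $Q_t(\cdot\mid x_t)$.

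To treat the models together, set $d=1$ for DP and $d=2$ for LDP, and define
$$n(p)=(\epsilon p)^{-d},\qquad \kappa=\frac K{\epsilon^dT},\qquad p_*=\min\big\{1,\ (M\kappa)^{1/d},\ \kappa^{1/(d+\theta)}\big\}.$$
Here $n(p)$ is the order of the sample size needed to detect an event of probability $p$ privately. Our rate is
$$\Phi_d(M)=Tp_*^\theta=T\min\big\{1,\ (M\kappa)^{\theta/d},\ \kappa^{\theta/(d+\theta)}\big\}.$$

## 4 DP HEAVY-TAILED MAB

Our algorithm accesses rewards only through a *comparison* $\mathrm{Comp}(a,b,p,h)$. This procedure uses fresh pulls to guess whether $\mu_a+h>\mu_b$, and declares $a$ or $b$ the winner accordingly. The precision is $p\in(0,1]$ and the handicap is $h\ge0$. The two arms may coincide. A comparison may also pull the algorithm's current *incumbent* arm $I$. For an integer weight $w$, the procedure $\mathrm{Duel}(a,b,p,h,w)$ returns the majority outcome of $8w+1$ comparisons. We put $A=256$ and $p_i=2^{-i}$.

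> **Algorithm 1: Staged Tournament.** Input: range $M$, number of stages $S$.
>
> Set $I\leftarrow1$. For $s=1,\dots,S$:
>
> 1. *Screening.* If $M<\infty$, then for each arm $a$ run $\mathrm{Duel}(a,I,p_i,h_i,s-i+4)$ for $i=1,\dots,s$, where $h_i=AMp_i^\theta$. Stop at the first loss of $a$. Each arm that has not lost becomes an entrant, and each other arm is replaced by a copy of $I$. If $M=\infty$, all arms are entrants.
> 2. *Knockout.* Add copies of $I$ until there are $2^{\lceil\log_2K\rceil}$ entrants. Play a knockout tournament whose round $\ell$ uses $\mathrm{Duel}(\cdot,\cdot,p_s2^{-\ell/4},0,\ell+3)$. Call the winner $c$.
> 3. *Challenge.* Let $J=\min\{s,\lceil1+\log M\rceil\}$. Run $\mathrm{Duel}(c,I,p_s,0,j+3)$ for $j=1,\dots,J$, stopping at the first loss of $c$. If $c$ never loses, set $I\leftarrow c$.
>
> Then pull $I$ in every round. The algorithm halts whenever it has made $T$ pulls.

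Screening keeps clearly bad arms out of the expensive duels. The challenge is asymmetric. A bad challenger is usually dismissed after a constant number of comparisons, yet it replaces the incumbent with probability at most $e^{-4J}$.

In the central model, arms can be compared without clipping.

> **Algorithm 2: DP Comparison** $\mathrm{Comp}(a,b,p,h)$.
>
> 1. Form $g=\lceil6/\epsilon\rceil$ blocks. In each block, pull $a$ and $b$ exactly $\lceil1/p\rceil$ times each.
> 2. Let $V$ be the number of blocks whose sample means satisfy $\bar X_a+h>\bar X_b$.
> 3. Declare $a$ the winner if and only if $V+\mathrm{Lap}(1/\epsilon)>g/2$.

**Theorem 1.** Algorithm 1 with Algorithm 2 is $\epsilon$-DP.

The regret analysis needs only two properties of the comparison.

**Definition 3.** A comparison is *$\lambda$-valid* on $\mathcal E_v(\sigma)$ if the following hold on each instance of that class, for all inputs and all incumbents.

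- **(V1)** If $|\mu_a+h-\mu_b|\ge A\sigma p^\theta$, it is correct with probability at least $3/4$.
- **(V2)** The expected sum of the gaps of the arms it pulls is at most
$$Cn(p)\min\big\{\lambda(\Delta_a+\Delta_b+\Delta_I),\ \ \sigma+\lambda(\Delta_I+\sigma p^{\theta/2})\big\}.$$

The factor $\lambda$ is needed only in the local model. Define $\Lambda(y)=\log^2(e+\log\max\{y,1\})$.

**Lemma 1.** Algorithm 2 is $1$-valid on $\mathcal E_v(\sigma)$ for all $v\in(0,1]$ and $\sigma>0$.

**Lemma 2.** Let $1\le\sigma\le M$ and $1\le\lambda\le\Lambda(\sigma)$. With a $\lambda$-valid comparison, Algorithm 1 satisfies, on $\mathcal E_v(\sigma)$,
$$\mathcal R_T\le C\sigma\Big[Kn(p_S)\min\big\{Mp_S^\theta,\ 1+\lambda p_S^{\theta/2}\big\}+Tp_S^\theta\Big].$$

**Theorem 2 (DP Upper Bound).**

**(a)** For every $M\in[1,\infty]$, Algorithm 1 with Algorithm 2 and $S=\lceil\log_2(1/p_*)\rceil$ satisfies $W_{v,M}\le C\Phi_1(M)$. For $M=\infty$, the bound $\mathcal R_T\le C\sigma\Phi_1(\infty)$ holds on $\mathcal E_v(\sigma)$ for every $\sigma>0$.

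**(b)** If $u$ and $v$ are known, a single $\epsilon$-DP algorithm satisfies
$$\mathcal R_T\le C\min\Big\{u^{\frac1{1+v}}\Big(\frac K\epsilon\Big)^{\frac v{1+v}}T^{\frac1{1+v}},\ \ \frac{\log T}\epsilon\sum_{a\ne a^*}\Big(\frac u{\bar\Delta_a}\Big)^{\frac1v}\Big\}.$$

**(c)** For every $p\in(0,1]$ there is an $\epsilon$-DP algorithm, using neither $u$ nor $v$, such that on every class $\mathcal E_v(\sigma)$,
$$\mathcal R_T\le C\sigma\min\{T,\ Kn(p)+Tp^\theta\}.$$

Parts (a) and (c) are tight up to constants.

**Theorem 3 (DP Lower Bound).** Let $\mathcal A$ be any $\epsilon$-DP algorithm.

**(a)** $W_{v,M}(\mathcal A)\ge\Phi_1(M)/400$ for all $v$ and $M$.

**(b)** There is a single $p\in(0,1]$ such that, for all $v\in(0,1]$,
$$W_{v,\infty}(\mathcal A)\ge\tfrac1{800}\min\{T,\ Kn(p)+Tp^\theta\}.$$

**Remark 1.** Suppose $\kappa\le1$. Uncertainty by a factor $M$ costs as much as multiplying the number of arms by $M$, until $M$ reaches $(\epsilon T/K)^{v/(1+2v)}$. Beyond that point, knowing the range improves the regret by at most a constant factor. For $v=1$, the rate moves from $\sqrt{KT/\epsilon}$ to $(K/\epsilon)^{1/3}T^{2/3}$.

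## 5 LDP HEAVY-TAILED MAB

A local learner cannot form block means of raw rewards, so it has to find a clipping level. We build the search from the standard one-bit mechanism (Duchi et al., 2018).

For $f:\mathbb R\to[-1,1]$, the procedure $\mathrm{Query}(a,f,p,w)$ pulls arm $a$ exactly $\lceil18(w+1)n(p)\rceil$ times. Each reward $X$ is reported as a bit $Z\in\{-1,1\}$ with conditional mean $\tanh(\epsilon/2)f(X)$. This kernel is $\epsilon$-LDP. The procedure returns the average of $Z/\tanh(\epsilon/2)$. Since $\tanh(\epsilon/2)\ge\epsilon/3$, Hoeffding's inequality gives
$$\mathbb P\big(|\mathrm{Query}(a,f,p,w)-\mathbb E_{\nu_a}f|>p\big)\le e^{-w}.\tag{1}$$

> **Algorithm 3:** $\mathrm{Search}(a,p,z)$, with starting scale $z>0$.
>
> Put $B_i=2^izp^{-1/(1+v)}$. To test index $i$ with weight $w$, run $\mathrm{Query}(a,\mathbb 1\{|x|>B_i\},p,w)$. Call $i$ *light* if the answer is at most $2p$, and *heavy* otherwise.
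>
> 1. For $k=0,1,\dots$, test index $2^k-1$ with weight $k+5$, until it is light.
> 2. If $k=0$, set $i=0$. Otherwise bisect between $2^{k-1}-1$ and $2^k-1$, using $k-1$ tests of weight $k+5$, to find a light index $i$ such that $i-1$ is heavy.
> 3. Return $B_i\cdot\mathrm{Query}(a,f,p,5)$, where $f(x)$ is $x/B_i$ clipped to $[-1,1]$.

**Lemma 3.** On $\mathcal E_v(\sigma)$, with probability at least $31/32$, $\mathrm{Search}(a,p,z)$ is within $(z+4\sigma)p^\theta$ of $\mu_a$. Its expected number of pulls is at most $C\Lambda(\sigma/z)n(p)$.

Always starting from $z=1$ would put a factor $\Lambda(\sigma)$ in our regret bound. We avoid it by starting from rough estimates of the means. A long search is then likely only when those means are small compared with $\sigma$, and in that case its pulls cost little.

> **Algorithm 4: LDP Comparison** $\mathrm{Comp}(a,b,p,h)$.
>
> 1. Let $m_a$ be the median of $8\lceil\log(32/p)\rceil+1$ runs of $\mathrm{Search}(a,\sqrt p,1)$. Compute $m_I$ in the same way.
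> 2. Set $z=\max\{1,|m_a|,|m_I|\}$ and $\hat\mu_a=\mathrm{Search}(a,p,z)$.
> 3. Repeat steps 1 and 2 for $b$. Declare $a$ the winner if and only if $\hat\mu_a+h>\hat\mu_b$.

**Lemma 4.** For $\sigma\ge1$, Algorithm 4 is $\Lambda(\sigma)$-valid on $\mathcal E_v(\sigma)$.

**Theorem 4 (LDP Upper Bound).**

**(a)** Let $M<\infty$. Algorithm 1 with Algorithm 4 and $S=\lceil\log_2(1/p_*)\rceil$ is $\epsilon$-LDP and satisfies
$$W_{v,M}\le C\big(1+\Lambda(M)\min\{1,\kappa\}^{\theta/5}\big)\Phi_2(M).$$
In particular, $W_{v,M}\le C\Phi_2(M)$ whenever $M\le\exp\exp\big((\epsilon^2T/K)^{\theta/10}\big)$.

**(b)** If $u$ and $v$ are known, a single $\epsilon$-LDP algorithm satisfies
$$\mathcal R_T\le C\min\Big\{u^{\frac1{1+v}}\Big(\frac K{\epsilon^2}\Big)^{\frac v{2+2v}}T^{\frac{2+v}{2+2v}},\ \ \frac{u^{2/v}\log T}{\epsilon^2}\sum_{a\ne a^*}\bar\Delta_a^{-\frac{2+v}v}\Big\}.$$

**(c)** For every $p\in(0,1]$ there is an $\epsilon$-LDP algorithm, using neither $u$ nor $v$, such that on every class $\mathcal E_v(\sigma)$ with $\sigma\ge1$,
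$$\mathcal R_T\le C\sigma\min\{T,\ \Lambda(\sigma/p)Kn(p)+Tp^\theta\}.$$

**Theorem 5 (LDP Lower Bound).** Both parts of Theorem 3 hold for every $\epsilon$-LDP algorithm, with $\Phi_2$ in place of $\Phi_1$ and $n(p)=(\epsilon p)^{-2}$.

The next result shows that Theorem 4(a) needs some restriction on $M$.

**Theorem 6 (LDP Lower Bound for Very Large Ranges).** If $\log\log\log M\ge3$, every $\epsilon$-LDP algorithm satisfies
$$W_{v,M}\ge\frac T8\min\Big\{1,\ \Big(\frac{\log\log\log M}{6\epsilon^2T}\Big)^{\theta/2}\Big\}.$$
In particular, $W_{v,\infty}\ge T/8$.

**Remark 2.** The wide range in Table 1 is $\kappa^{-\theta/(2+\theta)}\le M\le\exp\exp(\kappa^{-\theta/10})$. The minimax regret has the same order throughout this interval. For $v=1$ it is $(K/\epsilon^2)^{1/5}T^{4/5}$, compared with $(K/\epsilon^2)^{1/4}T^{3/4}$ when $u$ is known.

## 6 CONCLUSIONS

We determined the minimax regret of private heavy-tailed bandits up to constants depending on $v$. The result covers every range of scales in the central model and ranges up to a doubly exponential size in the local model. In the central model it also settles the worst-case rates when both $u$ and $v$ are unknown.

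Three questions remain. We do not know the exact local rate between doubly and triply exponential $M$. We do not know whether the factor $\Lambda(\sigma/p)$ in Theorem 4(c) is necessary. Finally, our instance-dependent bounds charge each additional optimal arm as an arm with the smallest positive gap, which may be avoidable.

## References

- Assadi, S. and Wang, C. (2020). Exploration with limited memory: streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits. *STOC*.
- Audibert, J.-Y. and Bubeck, S. (2009). Minimax policies for adversarial and stochastic bandits. *COLT*.
- Azize, A. and Basu, D. (2022). When privacy meets partial information: a refined analysis of differentially private bandits. *NeurIPS*.
- Azize, A., Wu, Y., Honda, J., Orabona, F., Ito, S. and Basu, D. (2025). Optimal regret of Bernoulli bandits under global differential privacy. arXiv:2505.05613.
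- Bubeck, S., Cesa-Bianchi, N. and Lugosi, G. (2013). Bandits with heavy tail. *IEEE Trans. Inf. Theory*.
- Duchi, J., Jordan, M. and Wainwright, M. (2018). Minimax optimal procedures for locally private estimation. *JASA*.
- Falahatgar, M., Orlitsky, A., Pichapati, V. and Suresh, A. T. (2017). Maximum selection and ranking under noisy comparisons. *ICML*.
- Feige, U., Raghavan, P., Peleg, D. and Upfal, E. (1994). Computing with noisy information. *SIAM J. Comput.*
- Gaboardi, M., Rogers, R. and Sheffet, O. (2019). Locally private mean estimation: Z-test and tight confidence intervals. *AISTATS*.
- Genalti, G., Marsigli, L., Gatti, N. and Metelli, A. M. (2024). $(\varepsilon,u)$-adaptive regret minimization in heavy-tailed bandits. *COLT*.
- Genalti, G. and Metelli, A. M. (2026). Parameter-free heavy-tailed bandits. arXiv:2607.29460.
- Hadiji, H. and Stoltz, G. (2023). Adaptation to the range in $K$-armed bandits. *JMLR*.
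- Hardy, G. H., Littlewood, J. E. and Pólya, G. (1952). *Inequalities*. Cambridge University Press.
- Joseph, M., Mao, J. and Roth, A. (2020). Exponential separations in local differential privacy. *SODA*.
- Karwa, V. and Vadhan, S. (2018). Finite sample differentially private confidence intervals. *ITCS*.
- Kwapień, S. and Pełczyński, A. (1970). The main triangle projection in matrix spaces and its applications. *Studia Math.*
- Nissim, K., Raskhodnikova, S. and Smith, A. (2007). Smooth sensitivity and sampling in private data analysis. *STOC*.
- Sajed, T. and Sheffet, O. (2019). An optimal private stochastic-MAB algorithm based on optimal private stopping rule. *ICML*.
- Tao, Y., Wu, Y., Zhao, P. and Wang, D. (2022). Optimal rates of (locally) differentially private heavy-tailed multi-armed bandits. *AISTATS*. arXiv:2106.02575.
- von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.*
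- Wei, L. and Srivastava, V. (2021). Minimax policy for heavy-tailed bandits. *IEEE Control Systems Letters*.
- Wu, Y., Zhou, X., Tao, Y. and Wang, D. (2023a). On private and robust bandits. *NeurIPS*.
- Wu, Y., Zhou, X., Chowdhury, S. R. and Wang, D. (2023b). Differentially private episodic reinforcement learning with heavy-tailed rewards. *ICML*.
- Zhou, X. and Zhang, W. (2024). Locally private and robust multi-armed bandits. *NeurIPS*.

## A TECHNICAL LEMMAS

**Lemma 5 (von Bahr and Esseen, 1965).** If $Y_1,\dots,Y_m$ are independent and centered and $1\le r\le2$, then $\mathbb E|\sum_iY_i|^r\le2\sum_i\mathbb E|Y_i|^r$.

**Lemma 6 (Hoeffding bound for majorities).** If each of $8w+1$ independent trials succeeds with probability at least $3/4$, then a majority succeed with probability at least $1-e^{-w}$.

**Lemma 7 (Hilbert's inequality; Hardy et al., 1952).** For $y,z\in\mathbb R^L$,
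$$\Big|\sum_{j\ne k}\frac{y_jz_k}{j-k}\Big|\le\pi\|y\|_2\|z\|_2.$$

**Lemma 8.** Let $\nu^0$ have deterministic rewards, with arm $a$ paying $0$. Let $\nu^a$ replace that arm by $(1-p)\delta_0+p\delta_B$, and put $m=\min\{n(p),T\}$. In either privacy model, if $\mathbb E_0N_a\le m/100$, then $\mathbb P_a(N_a\le T/2)\ge1/2$.

*Proof.* Markov's inequality gives $\mathbb P_0(N_a\le m/2)\ge0.98$.

In the central model, fix an action sequence $\mathbf a$ with $N_a\le m/2$. Its probability under an instance $\nu$ is $\mathbb E\,\pi(\mathbf a\mid\mathbf x)$, where the $x_t\sim\nu_{a_t}$ are independent. Under $\nu^a$, this stream differs from the deterministic stream of $\nu^0$ in $D\sim\mathrm{Bin}(N_a,p)$ entries. Group privacy and Jensen's inequality give
$$\mathbb P_a(\mathbf a)\ge\mathbb E[e^{-\epsilon D}]\,\mathbb P_0(\mathbf a)\ge e^{-1/2}\,\mathbb P_0(\mathbf a).$$
Now sum over $\mathbf a$ and use $0.98e^{-1/2}>1/2$.

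In the local model, let $q_0,q_B$ be the densities of a message on inputs $0,B$, and let $q=(1-p)q_0+pq_B$. Privacy gives $|q_B-q_0|\le(e^\epsilon-1)\min\{q_0,q_B\}\le\sqrt3\,\epsilon q$. Hence
$$\mathrm{KL}(q_0\|q)\le\int\frac{(q_0-q)^2}q\le3\epsilon^2p^2.$$
By the chain rule, the laws of the learner's transcript satisfy $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le3\epsilon^2p^2\mathbb E_0N_a\le0.03$. By Pinsker's inequality, their total variation distance is less than $0.13$. ∎

## B OMITTED PROOFS FOR SECTION 4 (central differential privacy)

Arguments that are shared with the local model are written for $d\in\{1,2\}$.

### Proof of Theorem 1

One reward affects only one block, so it changes $V$ by at most one. Each comparison is therefore $\epsilon$-DP. Fix a sequence of comparison outcomes. It determines the arms played and the disjoint sets of rounds used by the comparisons. Its probability is a product with one factor per completed comparison. Changing one reward changes at most one factor, by a ratio of at most $e^\epsilon$. ∎

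### Proof of Lemma 1

We have $\|X-\mu_a\|_{1+v}\le2\sigma$ for $X\sim\nu_a$. Lemma 5 therefore gives $\mathbb E|\bar X_a-\mu_a|\le4\sigma p^\theta$, and likewise for $b$. Under the hypothesis of (V1), Markov's inequality shows that each block votes wrongly with probability at most $8/A=1/32$.

By Markov's inequality again, at least $g/4$ blocks vote wrongly with probability at most $1/8$. If fewer do, an error requires Laplace noise of size at least $g/4$ in the wrong direction. This has probability $\frac12e^{-\epsilon g/4}<1/8$, which proves (V1).

Each arm is pulled $O(n(p))$ times and $\Delta_a+\Delta_b\le4\sigma$, which proves (V2). ∎

### Proof of Lemma 2

Let all $S$ stages run to completion, ignoring the horizon, and let $G_s$ be the incumbent's gap after stage $s$. Then $\mathcal R_T$ is at most the expected regret of the stages plus $T\,\mathbb EG_S$.

Fix a stage $s$ and condition on the past. Write
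$$G=G_{s-1},\qquad\rho=A\sigma p_s^\theta,\qquad\tau_\ell=\rho2^{-\ell\theta/4},\qquad\rho'=\sum_{\ell\ge1}\tau_\ell\le6\rho/\theta.$$
By Lemma 6, a duel of weight $w$ errs with probability at most $e^{-w}$ whenever the hypothesis of (V1) holds.

**Step 1: gaps of the players when $M<\infty$.** Let $q_i(a)$ be the probability that arm $a$ wins its first $i$ screening duels, and put $h_0=AM$. We claim that
$$(\Delta_a-G)_+\,q_i(a)\le2h_i\qquad(0\le i\le s).\tag{2}$$
For $i=0$ this follows from $\Delta_a\le2\sigma$. For $i\ge1$ it is immediate if $\Delta_a-G<2h_i$. Otherwise
$$\mu_a+h_i-\mu_I\le-h_i\le-A\sigma p_i^\theta,$$
so $q_i(a)\le e^{-4}q_{i-1}(a)$. Since $h_{i-1}\le\sqrt2h_i$, the claim follows by induction.

By (2), every entrant has expected gap at most $G+2h_s$. Consider a duel in knockout round $\ell$, conditional on its two players. Either their gaps differ by less than $\tau_\ell$, or the better player wins with probability at least $1/2$. In both cases the winner's expected gap is at most the average of the two gaps plus $\tau_\ell$. By induction over rounds, the player at any position of the bracket, including the winner $c$, satisfies
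$$\mathbb E[\text{gap}]\le G+2h_s+\rho'.\tag{3}$$

**Step 2: the incumbent improves.** Let $\mathcal F$ be the union of the following three events.

1. Arm $a^*$ loses a screening duel.
2. In some round $\ell$, the best remaining player (with ties broken by position) loses to a player that is worse by at least $\tau_\ell$.
3. $\Delta_c\le G-\rho$, but $c$ loses a challenge duel.

Each event has probability at most $\sum_{w\ge4}e^{-w}<0.03$. For the first, we use $\mu_{a^*}+h_i-\mu_I\ge h_i\ge A\sigma p_i^\theta$. Thus $\mathbb P(\mathcal F)\le1/8$. Outside $\mathcal F$ we have $\Delta_c\le\rho'$ and $G_s\le\Delta_c+\rho$.

Let $\mathcal H$ be the event that $\Delta_c\ge G+\rho$ and $c$ becomes the incumbent. We always have $G_s\le G+\rho+\Delta_c\mathbb 1_{\mathcal H}$, and $\mathbb P(\mathcal H\mid c)\le e^{-4J}$. Therefore
$$\mathbb EG_s\le\rho+\rho'+G/8+e^{-4J}\,\mathbb E\Delta_c.$$
If $J=s$, the last term is at most $2\sigma e^{-4s}\le\rho$. Otherwise $M<\infty$ and $e^{-4J}\le1/(8M)$. As $\sigma\ge1$, we have $h_s/M\le\rho$, so (3) bounds the last term by $G/8+\rho+\rho'$.

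Averaging over the past gives
$$\mathbb EG_s\le\tfrac14\mathbb EG_{s-1}+(13A/\theta)\,\sigma p_s^\theta.$$
Since $G_0\le2\sigma$ and $p_{s-1}^\theta\le\sqrt2p_s^\theta$, induction yields
$$\mathbb EG_s\le(21A/\theta)\,\sigma p_s^\theta\qquad(0\le s\le S).\tag{4}$$

**Step 3: the regret of one stage.** For $0\le\alpha\le\theta$, the sequence $n(p_i)p_i^\alpha$ grows by a factor of at least $\sqrt2$ at each step. Also $n(p_s2^{-\ell/4})\le2^{\ell/2}n(p_s)$. Hence
$$\sum_{i\le s}(s-i+4)\,n(p_i)p_i^\alpha\le Cn(p_s)p_s^\alpha,\qquad
\sum_{\ell\ge1}\frac{2K}{2^\ell}(\ell+3)\,n(p_s2^{-\ell/4})\le CKn(p_s).\tag{5}$$

Call the challenger *bad* if $\Delta_c\ge G+\rho$. A bad challenger reaches challenge duel $j$ with probability at most $e^{-4(j-1)}$. Its challenge therefore uses $O(1)$ comparisons in expectation.

We give two bounds on the combined regret of the screening, the knockout, and the challenge of a bad challenger.

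First, suppose $M<\infty$ and use the first expression in (V2). Arm $a$ reaches screening duel $i$ with probability $q_{i-1}(a)$, and (2) gives $q_{i-1}(a)\Delta_a\le G+2h_{i-1}$. Together with (3), (5) and $\rho'\le Ch_s$, this bounds the combined regret by $C\lambda Kn(p_s)(G+h_s)$.

Second, for any $M$, the other expression in (V2) and (5) bound it by
$$CKn(p_s)\big(\sigma+\lambda(G+\sigma p_s^{\theta/2})\big).$$

Now average over the past, using (4) and $\lambda\le\Lambda(\sigma)\le C\sigma$. The combined regret is at most
$$C\sigma Kn(p_s)\min\big\{Mp_s^\theta,\ 1+\lambda p_s^{\theta/2}\big\}.\tag{6}$$

It remains to treat a challenger with $\Delta_c<G+\rho$. Its challenge uses $O(J^2)$ comparisons. By the first expression in (V2) and by (4), it contributes at most $C\sigma n(p_s)\lambda J^2p_s^\theta$. This is also bounded by (6), because
$$\lambda J^2\le\Lambda(M)(2+\log M)^2\le CM\quad(M<\infty),\qquad J^2p_s^{\theta/2}\le s^22^{-s\theta/2}\le C.$$

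Finally, sum the geometric bounds in (6) over $s\le S$ and add $T\,\mathbb EG_S$. ∎

### Proof of Theorem 2

**(a)** If $p_*=1$, use $\mathcal R_T\le2\sigma T$. Otherwise $p_*/2<p_S\le p_*$, and one of the following holds:

- $p_*=(M\kappa)^{1/d}$, in which case $Kn(p_*)M=T$;
- $p_*=\kappa^{1/(d+\theta)}$, in which case $Kn(p_*)=Tp_*^\theta$.

In these two cases, Lemma 2 gives respectively
$$\mathcal R_T\le C\sigma\Phi_d(M)\qquad\text{and}\qquad\mathcal R_T\le C\sigma\big(1+\lambda\kappa^{\frac\theta{2(d+\theta)}}\big)\Phi_d(M),\tag{7}$$
with $\kappa<1$. By Lemma 1 we may take $\lambda=1$.

For $M=\infty$ all handicaps are zero. The algorithm's behavior is then unchanged when all rewards are multiplied by a positive constant. This extends the bound to every $\sigma>0$.

**(b)** Rescale so that $\sigma=1$. We begin with private successive elimination (Sajed and Sheffet, 2019; Tao et al., 2022). We switch to Algorithm 1 when one more elimination round could cost as much as the minimax rate of the remaining arms.

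*Estimates.* Let $B=p^{-1/(1+v)}$. Clipping a reward to $[-B,B]$ introduces bias at most $B^{-v}=p^\theta$.

For $d=1$, average $m=\lceil n(p)\rceil$ clipped rewards and add $\mathrm{Lap}(2B/(m\epsilon))$. The average has standard deviation at most $(B^{1-v}p)^{1/2}=p^\theta$. The noise has mean absolute value at most $2Bp=2p^\theta$. By Markov's inequality, the error is at most $16p^\theta$ with probability at least $3/4$.

For $d=2$, step 3 of Algorithm 3 with clipping level $B$ has the same guarantee, by (1).

In both models, the median of $O(\log T)$ repetitions fails with probability at most $T^{-2}$.

*Algorithm.* Put
$$\gamma_j=n(p_j)p_j^\theta\log T,\qquad\Psi(k)=T\big(k/(\epsilon^dT)\big)^{\theta/d}.$$
Note that $\gamma_{j+1}\ge\sqrt2\gamma_j$. Start with $\mathcal S_1=[K]$ and write $k_j=|\mathcal S_j|$. In round $j$, do the first applicable step below.

1. If $k_j=1$, commit to the remaining arm.
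2. If $k_j\gamma_j\ge\Psi(k_j)$, switch permanently to Algorithm 1 on $\mathcal S_j$, tuned for $M=1$ and horizon $T$.
3. Compute a median estimate at precision $p_j$ for each arm of $\mathcal S_j$. Let $\mathcal S_{j+1}$ consist of the arms within $32p_j^\theta$ of the largest estimate.

Each reward enters one private release, so privacy follows as in Theorem 1.

At most $T$ median estimates are started, so all are accurate with probability at least $1-1/T$. The complementary event contributes at most $2$ to the regret, which both claimed bounds absorb. On the accurate event, $a^*$ is never removed and every arm of $\mathcal S_j$ has gap at most $64p_{j-1}^\theta$. Elimination round $j$ then costs at most $C\gamma_j$ per arm. By (7) with $M=\sigma=\lambda=1$, a switch in round $j$ costs at most $C\Psi(k_j)$.

*Instance-independent bound.* Group the elimination rounds that are played according to the integer $i$ with $k_j\in(K2^{-i-1},K2^{-i}]$. Each such round has $k_j\gamma_j<\Psi(k_j)$, and $\gamma_j$ grows geometrically. Group $i$ therefore costs at most
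$$C\Psi(K2^{-i})=C2^{-i\theta/d}\Psi(K).$$
Summing over $i$ and adding the switch gives $C\Psi(K)$.

*Instance-dependent bound.* Put $b_a=\epsilon^{-d}\bar\Delta_a^{1-d/\theta}\log T$. If $\mathcal S_j$ contains no suboptimal arm, there is no further regret. Otherwise every $a\in\mathcal S_j$ has $\bar\Delta_a\le64p_{j-1}^\theta$, which implies $\gamma_j\le Cb_a$. By geometric growth, a suboptimal arm $a$ costs at most $Cb_a$ during elimination. A switch in round $j$ costs at most
$$C\Psi(k_j)\le Ck_j\gamma_j\le2C(k_j-1)\gamma_j\le C'\sum_{a\in\mathcal S_j\setminus\{a^*\}}b_a.$$
Undoing the rescaling proves (b).

**(c)** Take $M=\infty$ and $S=\lceil\log_2(1/p)\rceil$. The algorithm then uses neither $u$ nor $v$. Apply Lemmas 1 and 2, scale invariance, and the trivial bound $2\sigma T$. ∎

### Proof of Theorem 3

For $p\in(0,1]$, put
$$\sigma'=\min\{M,p^{-\theta}\}\in[1,M],\qquad\Delta=\tfrac12\sigma'p^\theta=\tfrac12\min\{Mp^\theta,1\}.$$
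Under $\nu^0$, let arm 1 always pay $\Delta$ and let all other arms pay $0$. Then $\nu^0\in\mathcal E_v(1)$.

For $a\ge2$, define $\nu^a$ as in Lemma 8 with $B=\sigma'p^{-1/(1+v)}$. Then $\nu^a\in\mathcal E_v(\sigma')$, and arm $a$ has mean $2\Delta$ under $\nu^a$.

Let $\bar m=\min_{a\ge2}\mathbb E_0N_a$. The regret on $\nu^0$ gives
$$W_{v,M}\ge(K-1)\bar m\Delta.\tag{8}$$
Lemma 8, applied to the minimizing arm, gives
$$\bar m\le\frac{\min\{n(p),T\}}{100}\quad\Longrightarrow\quad W_{v,M}\ge\frac{T\Delta}{4\sigma'}=\frac{Tp^\theta}8.\tag{9}$$

**(a)** Take $p=p_*$. If the hypothesis of (9) holds, we are done. If $\bar m>T/100$, then (8) and $\Delta\ge p^\theta/2$ give $W_{v,M}\ge Tp^\theta/200$. In the remaining case $\bar m>n(p)/100$, so (8) gives
$$W_{v,M}\ge\frac{Kn(p)\min\{Mp^\theta,1\}}{400}\ge\frac{Tp^\theta}{400}.$$
The last step uses $Kn(p)=T\kappa p^{-d}$, together with $p^d\le M\kappa$ and $p^{d+\theta}\le\kappa$.

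**(b)** For $M=\infty$ we have $\Delta=1/2$, so $\nu^0$ and $\bar m$ depend on neither $p$ nor $v$. If $\bar m>T/100$, then (8) gives $W_{v,\infty}\ge T/200$ for all $v$.

Otherwise, let $p$ be the largest number in $(0,1]$ with $n(p)\ge100\bar m$. By (9), $W_{v,\infty}\ge Tp^\theta/8$ for all $v$. This suffices if $p=1$. If $p<1$, then $n(p)=100\bar m$, and (8) also gives $W_{v,\infty}\ge Kn(p)/400$. Averaging the two bounds completes the proof. ∎

## C OMITTED PROOFS FOR SECTION 5 (local differential privacy)

### Proof of Lemma 3

By (1), the probability that some query errs by more than $p$ is at most
$$e^{-5}\Big(1+\sum_{k\ge0}(k+1)e^{-k}\Big)<\frac1{32}.$$
Suppose that none does. A light index $i$ then has $\mathbb P(|X|>B_i)\le3p$. A heavy index $i$ has $\mathbb P(|X|>B_i)>p$, which by Markov's inequality implies $2^iz<\sigma$. The final index is light and satisfies $2^iz\le\max\{z,2\sigma\}$. By Hölder's inequality, the error is at most
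$$B_ip+\mathbb E\big[|X|\mathbb 1\{|X|>B_i\}\big]\le\max\{z,2\sigma\}p^\theta+\sigma(3p)^\theta\le(z+4\sigma)p^\theta.$$

Let $k_0$ be the least $k\ge0$ with $2^{2^k-1}z\ge\sigma$. For each $k\ge k_0$, step 1 continues past $k$ with conditional probability at most $e^{-5}$. A search that stops at $k$ uses $O((k+1)^2n(p))$ pulls in total. The expected number of pulls is therefore $O((k_0+1)^2n(p))$, and $(k_0+1)^2\le C\Lambda(\sigma/z)$. ∎

### Proof of Lemma 4

Put $\lambda=\Lambda(\sigma)$. We analyze the estimate of arm $a$; that of arm $b$ is identical. Let $\mathcal G$ be the event that both $m_a$ and $m_I$ have error at most $5\sigma p^{\theta/2}$. Lemmas 3 and 6 give $\mathbb P(\mathcal G^c)\le p/16$.

On $\mathcal G$ we have $z\le6\sigma$. Hence $|\hat\mu_a-\mu_a|\le10\sigma p^\theta$, except with probability at most $3/32$. A union bound over $a$ and $b$ proves (V1).

For (V2), the expected number of pulls in step 1 is at most
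$$C\lambda\log(e/p)\,n(\sqrt p)=C\lambda p\log(e/p)\,n(p)\le C\lambda p^{\theta/2}n(p).$$
These are pulls of $a$ and $I$, so their regret is bounded by both expressions in (V2).

Step 2 has expected regret at most $Cn(p)\,\mathbb E[\Delta_a\Lambda(\sigma/z)]$. As $z\ge1$, this is at most $Cn(p)\lambda\Delta_a$, which gives the first expression.

For the second expression, note that on $\mathcal G$,
$$\Delta_a\le\Delta_I+|\mu_I|+|\mu_a|\le\Delta_I+2z+10\sigma p^{\theta/2},\qquad z\Lambda(\sigma/z)\le C\max\{z,\sigma\}\le C\sigma.$$
The event $\mathcal G^c$ contributes at most $2\sigma\lambda p$ to the expectation. Thus
$$\mathbb E[\Delta_a\Lambda(\sigma/z)]\le C\big(\sigma+\lambda(\Delta_I+\sigma p^{\theta/2})\big).\qquad∎$$

### Proof of Theorem 4

In all three parts, each reward is used once, through the one-bit mechanism. The algorithms are therefore $\epsilon$-LDP.

**(a)** The case $p_*=1$ is trivial. Otherwise $\kappa<1$, and we apply (7) with $d=2$ and $\lambda=\Lambda(\sigma)\le\Lambda(M)$. The stated bound follows because $2(2+\theta)\le5$. If $M\le\exp\exp(\kappa^{-\theta/10})$, then $\Lambda(M)\le9\kappa^{-\theta/5}$, which gives the last assertion.

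**(b)** This is the case $d=2$ of the proof of Theorem 2(b).

**(c)** Run Algorithm 1 with $M=\infty$ and $S=\lceil\log_2(1/p)\rceil$. For a comparison at precision $q$, estimate both means by $\mathrm{Search}(\cdot,q,q^{1/(1+v)})$ and compare the estimates. The thresholds are then $B_i=2^i$, so the procedure does not use $v$. By Lemma 3, it satisfies (V1) and makes at most $C\Lambda(\sigma/q)n(q)$ pulls in expectation. The proof of (4) uses only (V1), so (4) still holds.

Put $\lambda=\Lambda(\sigma/p)$. For $s\le S$ and $\ell\ge0$ we have $\Lambda(\sigma2^{\ell/4}/p_s)\le C(\ell+1)\lambda$. The second sum in (5) remains $O(Kn(p_s))$ with the extra factor $\ell+1$. Since all gaps are at most $2\sigma$, the knockout in stage $s$ costs at most $C\lambda\sigma Kn(p_s)$.

As in Step 3 of the proof of Lemma 2, the challenge costs at most
$$C\lambda\sigma n(p_s)(1+s^2p_s^\theta)\le C\lambda\sigma n(p_s).$$
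Sum over $s$, add $T\,\mathbb EG_S$, and combine with the trivial bound $2\sigma T$. ∎

### Proof of Theorem 5

The proof of Theorem 3 uses privacy only through Lemma 8, which also holds for $d=2$. ∎

### Proof of Theorem 6

It suffices to treat finite $M$, since $W_{v,M}$ is nondecreasing in $M$. Put
$$y=\log\log\log M,\qquad p^2=\min\Big\{1,\frac y{6\epsilon^2T}\Big\},\qquad L=1+\lfloor\log_2M\rfloor,\qquad B_j=2^jp^{-1/(1+v)}.$$
For $j,k\in\{0,\dots,L-1\}$, define $\nu^{j,k}$ as follows. Arm 1 has law $(1-p)\delta_0+p\delta_{B_j}$, arm 2 has law $(1-p)\delta_0+p\delta_{B_k}$, and all other arms pay $0$. This instance belongs to $\mathcal E_v(\sigma)$ for $\sigma=2^{\max\{j,k\}}\in[1,M]$. If $j\ne k$, every suboptimal arm has gap at least $\sigma p^\theta/2$.

Suppose that $W_{v,M}<Tp^\theta/8$. Then for $j\ne k$, the best arm is pulled at least $3T/4$ times in expectation. The statistic $\phi=(N_1-N_2)/T\in[-1,1]$ thus satisfies
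$$\operatorname{sign}(j-k)\,\mathbb E_{j,k}\phi\ge\tfrac12.\tag{10}$$

Let $\mathbb P_0$ be the law of the learner's transcript, including its own randomness, when all rewards are zero. Let $r_t(j)$ be the density of $Q_t(\cdot\mid B_j)$ with respect to $Q_t(\cdot\mid0)$, evaluated at message $t$. The likelihood ratio factors as
$$\frac{d\mathbb P_{j,k}}{d\mathbb P_0}=F_jH_k,\qquad F_j=\prod_{t:a_t=1}\big(1+p(r_t(j)-1)\big),\qquad H_k=\prod_{t:a_t=2}\big(1+p(r_t(k)-1)\big).$$
Under $\mathbb P_0$, conditionally on the past and on $(a_t,Q_t)$, the variable $r_t(j)$ has mean one. Privacy gives $|r_t(j)-1|\le e^\epsilon-1\le\sqrt3\,\epsilon$. Each factor therefore has conditional second moment at most $1+3\epsilon^2p^2$, so
$$\mathbb E_0F_j^2\le e^{3\epsilon^2p^2T}\le e^{y/2},\qquad\mathbb E_0H_k^2\le e^{y/2}.$$

Now apply (10), then Lemma 7 pointwise, and then the Cauchy–Schwarz inequality:
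$$\frac12\sum_{j\ne k}\frac1{|j-k|}\le\mathbb E_0\Big[\phi\sum_{j\ne k}\frac{F_jH_k}{j-k}\Big]\le\pi\,\mathbb E_0\big[\|F\|_2\|H\|_2\big]\le\pi Le^{y/2}.$$
The left side equals $\sum_{i=1}^{L-1}(L-i)/i\ge L(\log L-1)$. Since $L\ge\log M$, we have $\log L\ge e^y$. Hence $e^y-1\le\pi e^{y/2}$, which is false for $y\ge3$. This contradiction proves $W_{v,M}\ge Tp^\theta/8$. ∎
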